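# An Approximate Max-Flow Min-Cut Theorem for Secure Unicast with a Known Wiretap Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study secure unicast over a directed unit-capacity network in which every node may generate keys and the wiretapper observes a known set of $z$ edges. Let $\beta$ be the least number of edges whose removal makes the secrecy capacity zero. This number never exceeds the reverse edge cut-set bound. We prove that the secrecy capacity $\mathfrak C$ satisfies $\beta^2/(4(\beta+z))\le\mathfrak C\le\beta$. On a family of networks with $z/\beta$ unbounded we find the capacity exactly, allowing nonlinear codes, and it meets the lower bound within a constant factor. Hence for $\zeta\ge1$ the worst ratio $\beta/\mathfrak C$ among networks with $z\le\zeta\beta$ is $\Theta(\zeta)$. In terms of $z$ alone, the ratio is $O(z^{1/2})$ and can be $\Omega(z^{1/4})$.

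## I. Introduction

A source $S$ must convey a message to a sink $D$ over noiseless directed edges of unit capacity, while a wiretapper reads some of the edges. If only $S$ generates keys and any $z$ edges may be tapped, Cai and Yeung [1] show that the secrecy capacity is the min-cut minus $z$. If every node may generate keys, finding the capacity is as hard as multiple-unicast network coding [3]. Formulas are known in special cases, such as two nodes with feedback [5] and acyclic networks with a single key node [6]. Conditions under which secret transmission is possible at all are given by Jain [7] and, for adversarial nodes, by Renault et al. [8].

Huang, Ho, Langberg and Kliewer [2] give an explicit upper bound that accounts for keys carried backward across a cut. They show that it is tight on a class of networks, and suggest refining it by the min-cut from backward edges to forward edges. Their bound treats each wiretap set separately, so it is really a bound for a wiretapper whose location is known. This raises the question studied here: *when the wiretap set is known, how much of the cut-set bound can be achieved?*

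With keys only at the source, the answer is all of it, by routing around the tapped edges. The gap to the cut-set bound found by Cui et al. [4] (capacity at most $5/3$ against a bound of $2$) and the hardness result of [3] both use a wiretapper of unknown location. To our knowledge, the question has not been studied with keys at all nodes.

Consider the zigzag $S\to r\leftarrow w\to D$ of untapped edges, together with a tapped edge $r\to D$. Node $w$ sends a key both ways, and $r$ reports the sum of message and key. In a longer zigzag every such meeting point must report to $D$, and many reports may share one bottleneck. A cut can therefore either break a zigzag or block one of its reports. We let $\beta$ be the size of the smallest cut in this sense. It is at most the bound of [2], and also at most the suggested refinement.

For every network with a known set of $z$ tapped edges, we show that binary linear codes achieve rate $\beta^2/(4(\beta+z))$. We then construct networks, with $z/\beta$ arbitrarily large, on which no code does more than 16 times better. Max-flow min-cut thus fails for a known wiretap set, and the worst-case loss is of order $1+z/\beta$.

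These networks are exponentially large in the loss. Finally we give a family with $O(z)$ edges and loss $\Omega(z^{1/4})$, and transfer both separations to uniform wiretap sets.

## II. Models

The network $\mathcal G=(\mathcal V,\mathcal E)$ is a finite directed multigraph without loops. Cycles are allowed. Each edge carries one bit per time step with unit delay. Node $v$ holds a finite random key $K_v$, and $S$ holds a uniform message $M$ of $nR$ bits. The keys and the message are mutually independent. In each of $n$ steps a node sends arbitrary functions of what it holds and has received. Then $D$ outputs $\hat M$.

The wiretapper observes the signals $X(A)$ on a fixed set $A$ of $z$ *tapped* edges, and the code may depend on $A$. Write
$$J=I(M;\hat M),\qquad \varepsilon=I(M;X(A)).$$
The secrecy capacity $\mathfrak C$ is the supremum of the rates $R$ attainable with vanishing error probability and $\varepsilon=o(n)$. For such codes $J\ge nR-o(n)$ by Fano's inequality. The codes we construct have zero error and $\varepsilon=0$, so all results also hold under perfect secrecy. Only Corollary 3 concerns *uniform* wiretap sets, where one code must be secure against every set of at most $z$ edges.

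A *route* is a subgraph containing $S$ and $D$ in which

1. every node has a directed path to $D$, and
2. $S$ and $D$ are joined by a path of untapped edges, with directions ignored.

A set of edges is *blocking* if it meets every route. Let $\beta$ be the minimum size of a blocking set.

## III. Cut-set Bound

Before stating the main theorem we compare $\beta$ with the bound of [2]. Fix a cut $V$ with $S\in V$ and $D\notin V$. A backward edge is *connected* to a forward edge if a directed path inside $V$ leads from the head of the former to the tail of the latter.

Let $x_0$ be the number of untapped forward edges. Let $\mu$ be the size of a maximum matching of untapped backward edges to tapped forward edges to which they are connected. The maximized rank in [2, Theorem 1] is $\mu$ plus the number of tapped backward edges. The reverse edge cut-set bound for $V$ and $A$ therefore equals $x_0+\mu$.

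**Lemma 1.** *For every cut, $\beta\le x_0+\mu$.*

*Proof.* By König's theorem, some $\mu$ edges meet every connected pair of an untapped backward edge and a tapped forward edge. Add the untapped forward edges to them.

Any route has an untapped edge across the cut. If this edge is forward, it has been chosen. Otherwise follow a directed path in the route from its head toward $D$, up to the first forward edge. That edge is either untapped or completes a connected pair. So the chosen set is blocking. ∎

In this proof the $\mu$ edges may be replaced by any set meeting all paths through $V$ from untapped backward edges to tapped forward edges. Hence $\beta$ is also at most the min-cut refinement of the bound.

**Theorem 1.** *For every network with a known wiretap set of size $z$, $\mathfrak C\le\beta$. If $\beta\ge1$, then*
$$\mathfrak C\ \ge\ \max\left\{1,\ \frac{\beta^2}{4(\beta+z)}\right\}.$$

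In particular, $\beta$ is the least number of edges whose removal makes the capacity zero. The proof also gives the following.

**Corollary 1.** *For a known wiretap set of size $z$, if $\beta\ge1$ then $\beta/\mathfrak C\le2+2\sqrt z$.*

We prove the upper bound now, by the usual monotonicity argument for key agreement [10]. The remaining claims are proved in Section IV.

*Proof (of the upper bound).* Let $B$ be blocking. Obtain $\mathcal G'$ by deleting $B$ and then all nodes that can no longer reach $D$. Let $V_2$ be the set of nodes joined to $D$ by untapped edges of $\mathcal G'$, with directions ignored. Let $V_1$ be the other nodes of $\mathcal G'$. Since $\mathcal G'$ is not a route, $S\notin V_2$. An edge entering $V_1$ or $V_2$ from outside that set either belongs to $B$ or is a tapped edge between the two sets.

Define the following, using signals up to time $t$.

- $\Pi_t$ consists of the signals on the edges of $\mathcal G'$ between $V_1$ and $V_2$.
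- $\xi_t$ consists of $M$, the keys of $V_1$, and the signals on edges of $B$ with head in $V_1$.
- $\eta_t$ consists of the keys of $V_2$ and the signals on edges of $B$ with head in $V_2$.

By induction, $(\xi_t,\Pi_t)$ determines everything known in $V_1$ at time $t$, and $(\eta_t,\Pi_t)$ does the same for $V_2$.

Initially $I(\xi;\eta\mid\Pi)=0$. Appending to $\Pi$ a function of $(\xi,\Pi)$ or of $(\eta,\Pi)$ cannot increase this quantity. Appending one bit to $\xi$ or $\eta$ increases it by at most one. Hence
$$J\le I(M;\eta_n,\Pi_n)\le I(M;\Pi_n)+I(\xi_n;\eta_n\mid\Pi_n)\le\varepsilon+n|B|.\qquad∎$$

## IV. Achievability

A *packing* gives nonnegative weights to the routes so that the routes through any edge have total weight at most one. Let $\nu$ be the maximum total weight of a packing. We show that rate $\nu$ is achievable and then compare $\nu$ with $\beta$.

The one-bit code in the next lemma is not new. See [7], [8] for related schemes, and [9] for the flow formulation, which is traced there to Mizuki, Nakayama and Sone.

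**Lemma 2.** $\mathfrak C\ge\nu$.

*Proof.* To send a bit $\sigma$ over a route, choose a spanning tree of the route directed toward $D$. Each non-tree edge of the route carries a fresh uniform bit. Working from the leaves, each node other than $D$ sends on its outgoing tree edge the modulo-2 sum of the bits on its other route edges. The source also adds $\sigma$.

If $\sigma=0$, the set of edges carrying a one is uniform among edge sets of the route with all degrees even. If $\sigma=1$, it is uniform among those with odd degree exactly at $S$ and $D$. So $D$ decodes by summing the bits on its route edges. Flipping the bits along an untapped $S$–$D$ path is a bijection between the two families, and it changes no tapped edge. Hence the code is perfectly secret.

One run uses each edge once and takes at most $|\mathcal V|$ rounds. Divide time into periods of $\ell$ steps. In each period start $\lfloor\ell p\rfloor$ independent runs on each route of weight $p$, and advance every run by one round. No edge carries more than $\ell$ bits per period. The rate tends to $\nu$ as $\ell$ and the number of periods grow. ∎

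The next proof uses random thresholds and a square-root balance between two cuts, as is familiar from directed multicut [11] and label cut [12]. The additional step is a distance that charges a zigzag for each meeting point. This makes the loss depend on $z$ rather than on the size of the network.

**Lemma 3.** $\beta\le2\nu+2\sqrt{z\nu}$.

*Proof.* By linear programming duality there are edge lengths $y_e\ge0$, summing to $\nu$, such that every route has total length at least one. Fix $\theta>0$. We construct a random blocking set $B_1\cup B_2$.

Let $\delta(v)$ be the directed distance from $v$ to $D$, and let $V_0=\{v:\delta(v)\le\theta\}$. Choose $r$ uniformly in $[0,\theta)$ and put
$$B_1=\{(u,v)\in\mathcal E:\ \delta(v)\le r<\delta(u)\}.$$
Then $\mathbb E|B_1|\le\nu/\theta$. A route that avoids $B_1$ has all its nodes in $V_0$, because each of them reaches $D$ within the route. If $S\notin V_0$, take $B_2=\emptyset$. Assume now that $S\in V_0$.

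Form an auxiliary digraph with two copies $v^+,v^-$ of each $v\in V_0$. Each untapped edge $e=(u,v)$ inside $V_0$ gives arcs $u^+\to v^+$ and $v^-\to u^-$ of length $y_e$. Add arcs $v^+\to v^-$ of length $\theta$ and $v^-\to v^+$ of length zero. Let $f^\pm(v)$ be the distance from $S^+$ to $v^\pm$, possibly infinite. For these edges and nodes,
$$f^+(v)\le f^+(u)+y_e,\qquad f^-(u)\le f^-(v)+y_e,\qquad f^+(v)\le f^-(v)\le f^+(v)+\theta.\tag{1}$$

We claim that $f^+(D)\ge1$. A path from $S^+$ to $D^+$ traces an untapped walk from $S$ to $D$. Call $v$ a meeting point if the path uses the arc $v^+\to v^-$. Each node of the walk has a directed path, along the walk, to a meeting point or to $D$. Adding a shortest path to $D$ from each meeting point therefore gives a route. Each added path has length at most $\theta$, so the route is no longer than the auxiliary path. This proves the claim.

Choose $s$ uniformly in $[0,1)$ and partition $V_0$ into
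$$V_1=\{f^-\le s\},\qquad U=\{f^+\le s<f^-\},\qquad V_2=\{s<f^+\}.$$
Then $S\notin V_2$ and $D\in V_2$. Let $B_2$ consist of the tapped edges with tail in $U$, and the untapped edges $(u,v)$ inside $V_0$ for which
$$f^+(u)\le s<f^+(v)\quad\text{or}\quad f^-(v)\le s<f^-(u).$$
By (1), $\mathbb E|B_2|\le\theta z+2\nu$.

The first condition covers the untapped edges from $V_1\cup U$ to $V_2$. The second covers those from $U\cup V_2$ to $V_1$. So $B_2$ contains every edge inside $V_0$ that leaves $U$, and every untapped edge between $V_1$ and $V_2$. A route avoiding $B_1\cup B_2$ could have no node in $U$, since that node could not reach $D$. Its untapped path would then cross between $V_1$ and $V_2$, which is impossible.

Thus $B_1\cup B_2$ is blocking, and $\beta\le\nu/\theta+\theta z+2\nu$. Take the infimum over $\theta$. ∎

*Proof (of the lower bound and Corollary 1).* If $\beta\ge1$ there is a route, so $\mathfrak C\ge\nu\ge1$. Dividing Lemma 3 by $\nu$ gives Corollary 1. If $\beta>2\nu$, Lemma 3 gives $(\beta-2\nu)^2\le4z\nu$, and so $\beta^2\le4\nu(\beta+z)$. If $\beta\le2\nu$, the last inequality is immediate. ∎

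## V. Tightness

In this section we show that the dependence on $z/\beta$ in Theorem 1 cannot be improved by any code. We begin with a general construction.

Let $\mathcal H$ be a connected undirected multigraph with distinct vertices $S$ and $T$, in which each edge carries one of $N$ labels. Let $\tau$ be the least number of labels whose edges together separate $S$ from $T$. This is the minimum label cut [12].

The acyclic network $\mathcal G(\mathcal H)$ has the vertices of $\mathcal H$, a *relay* $r_e$ for each edge $e$, a *collector* $c_x$ for each label $x$, and the sink $D$. Its edges are as follows.

- An edge $e=\{u,v\}$ with label $x$ gives edges $u\to r_e$, $v\to r_e$ and $r_e\to c_x$.
- Each collector has one edge to $D$.
- There are $N$ parallel edges from $T$ to $D$.

The tapped edges are those from relays to collectors, so $z$ is the number of edges of $\mathcal H$.

**Lemma 4.** *In $\mathcal G(\mathcal H)$, $\beta=\tau$. If $\mathcal H$ has $k$ paths from $S$ to $T$ with pairwise disjoint label sets, then $\mathfrak C\ge k$.*

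*Proof.* An $S$–$T$ path gives a route, made of the edges at its relays, the edges from its collectors to $D$, and any one edge $T\to D$. Label-disjoint paths give edge-disjoint routes, so Lemma 2 proves the second claim.

Fewer than $\tau$ edges touch the relays and collectors of fewer than $\tau$ labels. They also miss some edge $T\to D$, because $\tau\le N$. So they miss one of the routes above, and $\beta\ge\tau$.

Conversely, the untapped path of any route follows an $S$–$T$ path of $\mathcal H$. Its relays must reach $D$, so the route contains $c_x\to D$ for each label $x$ on that path. The collector edges of a minimum label cut are therefore blocking. ∎

Fix any code on $\mathcal G(\mathcal H)$, and from now on regard $M$ as part of $K_S$. Let $Y_e$ be the entire output of relay $r_e$. It is a function of the keys of $r_e$ and of the two ends of $e$. Let $Z_x$ be the entire output of $c_x$. It is a function of the key of $c_x$ and the $Y_e$ with label $x$, and $H(Z_x)\le n$. The estimate $\hat M$ is a function of $Z=(Z_x)_x$, $K_T$ and $K_D$.

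We use two simple facts. Let $F$ be a set of edges of $\mathcal H$ that includes an edge at $S$. Let $\Sigma(F)$ consist of $Y_F=(Y_e)_{e\in F}$ and the keys of all nodes other than the ends and relays of edges in $F$. Those keys are independent of $(M,Y_F)$, so
$$I(M;\Sigma(F))=I(M;Y_F)\le\varepsilon.\tag{2}$$
Also, for any random variables $\Sigma$ and $K$, the chain rule gives
$$I(M;\Sigma,K)\le I(M;\Sigma)+I(K;M,\Sigma).\tag{3}$$

Now take the complete $L$-ary tree of depth $d$, where $L\ge2$ and $d\ge1$. Its leaves, numbered $1,\dots,N=L^d$ from left to right, will be the labels. For an internal tree node $t$, let the *block* $P_{t,i}$ be the set of leaves in the subtree of its $i$-th child.

The graph $\mathcal H_{L,d}$ has vertices $S$, $T$, and *inner* vertices $w_{t,1},\dots,w_{t,L-1}$ for each $t$. We call $i$ the *index* of $w_{t,i}$, and put $w_{t,0}=S$ and $w_{t,L}=T$. For $1\le i\le L$ and each $x\in P_{t,i}$, join $w_{t,i-1}$ to $w_{t,i}$ by an edge with label $x$. We call $i$ the *stage* of this edge.

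**Theorem 2.** *The network $\mathcal G(\mathcal H_{L,d})$, with its known wiretap set, has*
$$z=dL^d,\qquad \beta=L^d-(L-1)^d,\qquad \mathfrak C=L^{d-1}.$$

Already $L=d=2$ gives $\beta=3$ and $\mathfrak C=2$ with eight tapped edges.

**Corollary 2.** *For $d=L$ these networks satisfy $\mathfrak C\le4\beta^2/(\beta+z)$. For every $\zeta\ge1$, the supremum of $\beta/\mathfrak C$ over networks with a known wiretap set, $\beta\ge1$ and $z\le\zeta\beta$ lies between $\zeta/4$ and $4(\zeta+1)$.*

The idea of the converse is that $Z$ must carry information about the inner keys as well as about the message. Each of the $L-1$ indices takes up as much room as the message does.

To measure this, order the inner vertices. For $w=w_{t,i}$ put
$$p(w)=\max P_{t,i},\qquad q(w)=\max P_{t,i+1}.$$
The stage-$i$ edges at $w$ have labels at most $p(w)$. Its other edges have labels in $(p(w),q(w)]$. The map $p$ is injective, because $t$ is the lowest common ancestor of leaves $p(w)$ and $p(w)+1$.

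List the inner vertices by increasing depth of $t$, and within one depth by decreasing $p$. Let $\Omega$ be the keys of the relays, the collectors and $D$. Let $K_{\prec w}$ consist of $\Omega$, $K_S$, $K_T$ and the keys of the inner vertices listed before $w$. Define
$$u_w=I(K_w;Z\mid K_{\prec w}).$$

**Lemma 5.** *For each $j\in\{1,\dots,L-1\}$,*
$$J\le\varepsilon+\sum_{w\text{ of index }j}u_w .$$

*Proof.* We compute the $Z_x$ from left to right. A key of index $j$ is revealed only when it is needed, and is discarded after use. For $0\le x\le N$ let $\Sigma_x$ consist of

- (a) $Z_{\le x}=(Z_1,\dots,Z_x)$;
- (b) $Y_e$ for the edges of stage at most $j$ with label greater than $x$;
- (c) $K_w$ for the inner vertices of index greater than $j$ with $q(w)>x$;
- (d) $K_w$ for the vertices of index $j$ with $p(w)\le x<q(w)$;
- (e) the keys of $T$, $D$, the collectors, and the relays of stage greater than $j$.

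Applying (2) to the edges of stage at most $j$ gives $I(M;\Sigma_0)\le\varepsilon$. Since $\Sigma_N$ determines $\hat M$, we have $J\le I(M;\Sigma_N)$. It remains to bound the increase at each step.

First, $\Sigma_{x-1}$ determines $Z_x$. Indeed, consider an edge with label $x$. If its stage is at most $j$, its signal is in (b). Otherwise the keys of its two ends and of its relay are in (c), (d) and (e).

So $\Sigma_{x-1}$ determines all of $\Sigma_x$, unless some vertex $w=w_{t,j}$ has $p(w)=x$. In that case it determines $\Sigma'$, which is $\Sigma_x$ with $K_w$ omitted. By (3),
$$I(M;\Sigma_x)\le I(M;\Sigma_{x-1})+I(K_w;M,\Sigma').$$
It suffices to show that the last term is at most $u_w$.

No edge in part (b) of $\Sigma_x$ is incident to $w$, since the stage-$j$ edges at $w$ have labels at most $x$. Hence $(M,\Sigma')$ is a function of $Z_{\le x}$, $\Omega$, $K_S$, $K_T$ and the keys of the inner vertices $w'\ne w$ with $q(w')>x$.

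Suppose such a vertex $w'=w_{t',i'}$ is listed after $w$. If $t'$ had the same depth as $t$, then $p(w')<x$. So either $t'$ lies to the left of $t$, or $t'=t$ and $i'<j$. Both cases give $q(w')\le x$, a contradiction. Thus $t'$ is deeper than $t$, and its subtree cannot contain both leaves $x$ and $x+1$. As $q(w')>x$, all its leaves exceed $x$, and $K_{w'}$ does not affect $Z_{\le x}$.

The keys of these later vertices are therefore jointly independent of $(K_w,K_{\prec w},Z_{\le x})$. It follows that
$$I(K_w;M,\Sigma')\le I(K_w;Z_{\le x},K_{\prec w})=I(K_w;Z_{\le x}\mid K_{\prec w})\le u_w.\qquad∎$$

*Proof (of Theorem 2).* Each leaf labels one edge for each of its $d$ ancestors, so $z=dL^d$.

A set of labels separates $S$ from $T$ exactly when it contains a whole block of every internal tree node. By induction on $d$, at most $(L-1)^d$ leaves lie outside such a set. The union of all first blocks attains this number. Lemma 4 gives the value of $\beta$.

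The $L^{d-1}$ parents of leaves give label-disjoint paths, so $\mathfrak C\ge L^{d-1}$. For the converse,
$$\begin{aligned}
nL^d\ \ge\ H(Z\mid\Omega,K_T)\ &\stackrel{(a)}{=}\ I(K_S;Z\mid\Omega,K_T)+\sum_w u_w\\
&\stackrel{(b)}{\ge}\ J+(L-1)(J-\varepsilon).
\end{aligned}$$
Step (a) is the chain rule, since all keys together determine $Z$. Step (b) uses Lemma 5 for each $j$, together with $J\le I(K_S;Z,\Omega,K_T)=I(K_S;Z\mid\Omega,K_T)$. Dividing by $nL$ and letting $n\to\infty$ gives $R\le L^{d-1}$. ∎

*Proof (of Corollary 2).* For $d=L$ we have $0.63L^L<(1-1/e)L^L\le\beta\le L^L$. Hence
$$\mathfrak C(\beta+z)\le1.5L^{2L}\le4\beta^2,\qquad z/\beta<1.6L,\qquad\beta/\mathfrak C>0.63L.$$
If $\zeta\ge3.2$, take $L=\lfloor\zeta/1.6\rfloor\ge\zeta/2.4$, which gives $\beta/\mathfrak C>\zeta/4$. For smaller $\zeta$ a single untapped edge suffices. The upper bound $4(\zeta+1)$ is Theorem 1. ∎

## VI. A Polynomial Gap

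The networks of Corollary 2 use $L^{L+1}$ tapped edges for a gap of order $L$. We now obtain a gap that is polynomial in the size of the network.

For $m\ge2$, the graph $\mathcal H_m$ has vertices $v_0=S,v_1,\dots,v_m=T$ and a vertex $w_{ab}$ for each $(a,b)\in\mathbb Z_m^2$. There are $m$ row labels and $m$ column labels. The *layer* of $(a,b)$ is the $i\in\{1,\dots,m\}$ with $i\equiv a+b\pmod m$. Join $w_{ab}$ to $v_{i-1}$ by a *row edge* with row label $a$, and to $v_i$ by a *column edge* with column label $b$. The network $\mathcal G(\mathcal H_m)$ has $6m^2+4m$ edges.

**Theorem 3.** *The network $\mathcal G(\mathcal H_m)$, with its known wiretap set, has $z=2m^2$, $\beta=m$ and $\mathfrak C\le\sqrt{2m}$. In particular $\beta/\mathfrak C\ge(z/8)^{1/4}$. If $m$ is a square, then also $\mathfrak C\ge\sqrt m$.*

*Proof.* Each layer consists of $m$ label-disjoint paths from $v_{i-1}$ to $v_i$. So fewer than $m$ labels cannot separate $S$ from $T$, whereas the row labels do. Thus $\beta=m$.

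If $m=k^2$ and $0\le j<k$, the rows $jk,\dots,jk+k-1$ and the columns $j,j+k,\dots,j+(k-1)k$ contain a pair $(a,b)$ from every layer. This gives $k$ label-disjoint $S$–$T$ paths, so $\mathfrak C\ge k$.

For the converse, let $K_{ab}$ be the key of $w_{ab}$, and let $\Lambda$ consist of all other keys. Let $Z^{\rm row}=(Z^{\rm row}_a)_a$ be the outputs of the row collectors. For a set $Q$ of columns define
$$h_a(Q)=H\big(Z^{\rm row}_a\mid\Lambda,(K_{ab})_{b\notin Q}\big),\qquad h(Q)=\sum_a h_a(Q).$$
Then $0\le h(Q)\le nm$. We show that adding a suitable column to a small set $Q$ increases $h$ substantially.

Fix $Q$ and a layer $i$. Split the keys $K_{ab}$ with $b\notin Q$ into $K^*$, those in layer $i$, and $K^\circ$, the rest. Let $\Sigma$ consist of

- $Z^{\rm row}$;
- $Y_e$ for the column edges outside layer $i$ whose label is not in $Q$;
- the keys of $v_i$, $T$, $D$, the collectors, and the relays of the column edges of layer $i$.

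Let $F$ consist of the edges of the layers before $i$ and the row edges of layer $i$. Then $\Sigma(F)$ determines $\Sigma$, so $I(M;\Sigma)\le\varepsilon$ by (2).

The pair $(\Sigma,K^*)$, together with the outputs of the column collectors in $Q$, determines $\hat M$. Also $(M,\Sigma)$ is a function of $(Z^{\rm row},\Lambda,K^\circ)$, and $K^*$ is independent of $(\Lambda,K^\circ)$. By (3),
$$J-\varepsilon-n|Q|\ \le\ I(K^*;Z^{\rm row}\mid\Lambda,K^\circ)\ =\ \sum_a\big[h_a(Q\cup\{i-a\})-h_a(Q)\big].$$
The equality holds because, given $\Lambda$, different row outputs depend on disjoint sets of independent keys.

Summing over the $m$ layers and regrouping by columns gives
$$m\,(J-\varepsilon-n|Q|)\le\sum_b\big[h(Q\cup\{b\})-h(Q)\big].$$
So some column $b$ satisfies $h(Q\cup\{b\})-h(Q)\ge J-\varepsilon-n|Q|$. Start from $Q=\emptyset$ and add such a column $k$ times. Then
$$nm\ge k(J-\varepsilon)-nk(k-1)/2.$$
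Hence $R\le m/k+(k-1)/2$ for every $k\ge1$. Taking $k=\lceil\sqrt{2m}\,\rceil$ gives $R\le\sqrt{2m}$. ∎

**Corollary 3.** *Take a network of Theorem 2 or 3, with parameters $z$, $\beta$ and $\mathfrak C$. There is an acyclic unit-capacity network with uniform wiretap sets of size $z$ whose secrecy capacity is at most $\mathfrak C$, while the bound of [2] is at least $\beta$ for every cut.*

*Proof.* Replace each edge entering a relay, and each edge $T\to D$, by $z+1$ parallel copies. The converses above never used the capacities of these edges, and the original wiretap set is still admissible. So the same upper bounds on capacity hold. Any code for the new network also satisfies the functional relations listed before (2), which is all that those converses require. Here, for the networks of Theorem 3, $\mathfrak C$ is to be read as its upper bound $\sqrt{2m}$, since their exact capacity is not determined.

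Any $z$ tapped edges leave an untapped copy in every bundle. The routes built in Lemma 4 therefore exist for every choice of wiretap set, and blocking them takes at least $\beta$ edges. Apply Lemma 1. ∎

## VII. Conclusion

When all nodes generate keys, knowing the wiretap set does not restore max-flow min-cut. The smallest cut $\beta$ guarantees a secrecy rate of order $\beta^2/(\beta+z)$, and the resulting worst-case loss, of order $1+z/\beta$, is unavoidable even with nonlinear codes.

Two questions remain. As a function of $z$ alone, we have only placed the worst ratio $\beta/\mathfrak C$ between orders $z^{1/4}$ and $z^{1/2}$. Also, the separations extend to uniform wiretap sets, but we do not know whether the lower bound of Theorem 1 does.
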